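# Finding the Seam: A Sharp Threshold for Positional Information in Periodicity Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodicity alignment rotates each input window of a forecaster so that a given slot always holds the same phase of the cycle. The rotation hides the *seam*, where the newest observation meets the oldest, and the PAPer method restores its position by zero padding. We ask whether a forecaster could find the seam unaided. Consider a signal of period $P$ plus stationary Gaussian noise whose spectrum has power-law singularities with memory parameters $d_k$. The answer depends on the single number

$$K=\sum_k\Big(\frac{d_k\tan(\pi d_k)}{\pi}-\frac{d_k^2}{2}\Big).$$

If $K>1$, one window locates the seam to within a bounded number of slots, however long the period. If $K<1$, every estimator errs by order $P$, and the seam has conditional entropy $(1-K+o(1))\log P$. For ARFIMA noise the transition occurs at $|d|=0.458\ldots$, whatever the ARMA part. Under long memory, the same threshold determines whether the best forecaster without padding can match the best one with it.

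## 1 Introduction

A forecaster of a periodic series needs to know two things about each input: where it falls in the cycle, and how recent it is. An ordinary sliding window encodes recency by position. The PAPer method (Anonymous) rotates the window so that position encodes phase instead.

Its authors note that the model then cannot tell which entry is the latest. They therefore replace the *rolled* window by a longer, zero-*padded* one, which has lower mean error in 11 of their 12 ablation settings. Their theory does not address this choice, since it uses noise that is independent across phases.

Yet a rolled window does carry evidence of its seam. If the noise is a random walk, the two ends meet in a visible jump. If it is white, there is no evidence at all. For stationary correlated noise the situation is less clear: both sides of the seam have the same law, and only the dependence across it is missing.

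Earlier work treats neighbouring questions. Jin (2026) scores continuity at a seam whose position is known. Multireference alignment recovers cyclic shifts of a deterministic template from noisy copies (see *Two Sharp Thresholds*, 2026), whereas here the mean says nothing about the shift. Long memory makes the mutual information between past and future infinite (Feutrill & Roughan, 2021), and its growth rate follows from Widom (1973). We show that infinite mutual information is not enough to locate the seam.

The closest result in spirit is that of Arias-Castro et al. (2008). They show that a path planted in a tree with independent node values becomes detectable when its information per level reaches the branching entropy. In our problem, time scales play the role of levels, but the log-likelihoods are dependent quadratic forms. We borrow the idea of analysing a likelihood sum from the planted location, which comes from cascades, branching processes and multiplicative chaos (Kahane & Peyrière, 1976; Lyons et al., 1995; Shamov, 2016). We also extend a prediction-error calculation of Godet (2007). We know of no earlier treatment of the seam problem itself.

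This paper makes three contributions.

- We find the exact threshold for locating the seam, and a fast estimator that attains it.
- We determine, to leading order, how much information padding supplies.
- We show when that information improves the best possible forecast, linear or not.

## 2 Problem Formulation

### 2.1 Periodic Series with Stationary Noise

Let $x_t=\bar x_t+y_t$, where $\bar x$ is a deterministic profile of period $P\ge4$ and $y$ is a centered stationary Gaussian process with

$$\gamma_j=\mathbb E\,y_0y_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)\,d\omega .$$

Since $\mathbb E(x_{t+P}-x_t)^2\le4\gamma_0$, the series is almost periodic in PAPer's sense. As in PAPer's theory, the look-back and the horizon both equal $P$. We treat $\bar x$ and $f$ as known. The profile adds the same vector to every rolled window, so we subtract it.

### 2.2 Rolled and Padded Windows

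Let the forecast origin $S$ be uniform on $\{0,\dots,P-1\}$ and independent of $y$. Slots are indexed modulo $P$, and $\operatorname{dist}$ denotes circular distance. The rolled input $Z$ and target $Y$ are

$$Z_{S+j}=y_{S+j},\qquad Y_{S+j}=y_{S+P+j},\qquad 1\le j\le P .$$

The seam lies between slots $S$ and $S+1$. Write $p(\cdot)$ for the joint density of any number of consecutive values of $y$. Given $S=s$, the input has density

$$p_s(z)=p(z_{s+1},\dots,z_{s+P}).$$

A padded window is almost surely equivalent to the pair $(Z,S)$.

## 3 Our Method

### 3.1 Estimating the Seam

Take the best linear predictor of $y_t$ from its $P-1$ predecessors, and let $v$ be its error variance. Run it cyclically around $Z$, forwards and then backwards, and call the residuals $a_t$ and $b_t$.

The densities $p_s$ and $p_{s-1}$ differ only in whether $Z_s$ comes last or first. Hence

$$\log\frac{p_s(Z)}{p_{s-1}(Z)}=\frac{b_s^2-a_s^2}{2v},\qquad \hat S_{\rm ML}=\arg\max_{0\le s<P}\sum_{t=1}^{s}(b_t^2-a_t^2).\tag{1}$$

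Given the predictor, two cyclic convolutions yield this estimator and the whole posterior $\nu(s)=p_s(Z)/\sum_rp_r(Z)$ in $O(P\log P)$ operations.

### 3.2 Forecasting without Positional Information

Let $\mu_s(z)=\mathbb E[Y\mid Z=z,S=s]$. Under squared error, the best padded forecast is $\mu_S(Z)$ and the best rolled forecast is $F(Z)=\sum_s\nu(s)\mu_s(Z)$. Relative to forecasting the profile alone, they reduce the total error by

$$G_{\rm pad}=\mathbb E|\mu_S(Z)|^2,\qquad G_{\rm roll}=\mathbb E|F(Z)|^2\le G_{\rm pad}.$$

No network fed the rolled window can gain more than $G_{\rm roll}$.

## 4 Analyses of the Seam

### 4.1 Qualitative Analysis

Suppose $S=0$. Moving the seam to $s$ cuts the series at $s$ and glues its two true ends together. This gives the exact factorization

$$\frac{p_s}{p_0}=M_se^{-V_s},\qquad M_s=\frac{p(Z_{1:s})\,p(Z_{s+1:P})}{p(Z_{1:P})},\qquad V_s=\log\frac{p(Z_{1:s})\,p(Z_{s+1:P})}{p(Z_{s+1:P},Z_{1:s})}.\tag{2}$$

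The cutting factor is a likelihood ratio, so $\mathbb EM_s=1$. We will show that the gluing cost $V_s$ is about $K\log s$, simultaneously for all $s\le P/2$. The false seams should thus have total weight $\sum_s s^{-K}$, which is finite exactly when $K>1$.

Informally, gluing costs the divergence of the independent law of past and future from their joint law. This is the *lautum information* of Palomar & Verdú (2008). Mutual information is the divergence in the other direction. Its rate is only $\sum_kd_k^2/2$, and it does not determine the threshold.

### 4.2 Mathematical Properties of the Seam

**Assumption 1.** *The spectral density is even, does not depend on $P$, and has the form*

$$f(\omega)=f_0(\omega)\prod_k\big|1-e^{i(\omega-\omega_k)}\big|^{-2d_k}.$$

*Here $f_0$ is positive and real-analytic on the circle. The product is finite and possibly empty, the $\omega_k\in(-\pi,\pi]$ are distinct, and $0<|d_k|<1/2$.*

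We say that the noise has *long memory* if some $d_k>0$, and we set

$$K=\sum_k\Big(\frac{d_k\tan(\pi d_k)}{\pi}-\frac{d_k^2}{2}\Big).$$

**Theorem 4.1.** *Let Assumption 1 hold.*

*(a) If $K>1$, then*
$$\lim_{r\to\infty}\ \sup_P\ \Pr\big(\operatorname{dist}(\hat S_{\rm ML},S)>r\big)=0 .$$

*(b) If $K<1$, then, with the supremum taken over all estimators $\hat S(Z)$,*
$$\lim_{\delta\to0}\ \limsup_{P\to\infty}\ \sup_{\hat S}\ \Pr\big(\operatorname{dist}(\hat S,S)\le\delta P\big)=0 .$$

*Proof.* Given in Section A.3. □

The error jumps from order $P$ to order $1$. The information that padding supplies, which is the conditional Shannon entropy $\operatorname{Ent}(S\mid Z)$, changes continuously.

**Theorem 4.2.** *Under Assumption 1, for every value of $K$,*

$$\frac{\operatorname{Ent}(S\mid Z)}{\log P}\longrightarrow\max(1-K,0).$$

*Moreover, $-\log\nu(S)/\log P$ converges in probability to the same limit.*

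*Proof.* Given in Section A.3. □

Below the threshold, the window thus narrows the seam down to $P^{1-K+o(1)}$ candidates, but these do not fit in any short arc. The next theorem gives the consequence for forecasting.

**Theorem 4.3.** *Let Assumption 1 hold with $f$ nonconstant, and let $P\to\infty$.*

*(a) With long memory and $K>1$, $G_{\rm roll}/G_{\rm pad}\to1$.*

*(b) With long memory and $K<1$, $\limsup G_{\rm roll}/G_{\rm pad}<1$.*

*(c) Without long memory and with $K<1$, $G_{\rm roll}/G_{\rm pad}\to0$.*

*Proof.* Given in Section A.4. □

### 4.3 Short-Memory and Long-Memory Examples

Stationary invertible ARMA noise has $K=0$. Rolling then destroys asymptotically all predictability beyond the profile, for every architecture.

Next let $B$ be the backshift, and let $(1-B^n)^dy_t$ be such an ARMA process, with $n$ fixed. The case $n=1$ is ARFIMA. There are $n$ singularities, each with parameter $d$, and solving $K=1$ gives:

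| $n$ | 1 | 2 | 7 | 24 |
|---|---|---|---|---|
| critical $\lvert d\rvert$ | 0.458 | 0.43 | 0.34 | 0.24 |

With a single singularity, only extreme memory exposes the seam. Moderate memory suffices when it occurs at all harmonics of a shorter cycle. Since $K$ is even in each $d_k$, antipersistent noise has the same threshold.

## 5 Limitations

### 5.1 Cases Left Open

At $K=1$ we prove only Theorem 4.2, and the order of the localization error remains open. We also do not determine the forecasting ratio when $K>1$ and every $d_k$ is negative.

### 5.2 Scope of the Model

The results concern one Gaussian series with known law, as $P\to\infty$. Evidence accumulates like $\log P$, so the transition may be gradual at practical periods. Theorem 4.3 compares gains over the profile, and both gains are $o(P)$ while the total noise variance is $P\gamma_0$. Padding may also ease training in ways that this comparison does not measure.

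## 6 Conclusion

A rolled window reveals where it ends when $K>1$ and conceals it when $K<1$. This explains what PAPer's padding adds: about $\max(1-K,0)\log P$ nats that no architecture could extract from the window. For long-memory noise above the threshold, padding is asymptotically unnecessary.

## Reproducibility Statement

No experiments were run. The table comes from solving $K=1$ numerically. The appendix states the external results used and contains all proofs.

## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under review.

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36:1726–1757, 2008.

P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

A. Feutrill and M. Roughan. Differential entropy rate characterisations of long range dependent processes. arXiv:2102.05306, 2021.

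F. Godet. Linear prediction of long-range dependent time series. arXiv:math/0702485, 2007.

R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.*, 176:227–251, 1973.

H. Jin. Temporal seam score for assessing continuity at known transitions in time series. arXiv:2609.15132, 2026.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22:131–145, 1976.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23:1125–1138, 1995.

D. P. Palomar and S. Verdú. Lautum information. *IEEE Trans. Inform. Theory*, 54:964–975, 2008.

A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.*, 270:3224–3261, 2016.

G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

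*Two Sharp Thresholds in Cyclic Multireference Alignment: Shift Recovery and SDP Tightness.* arXiv:2612.24913, 2026.

H. Widom. Toeplitz determinants with singular generating functions. *Amer. J. Math.*, 95:333–383, 1973.

# Appendix

## A Mathematical Properties of the Seam

Constants $c,C>0$ depend only on $f$ unless subscripted. We write $\xi=O_p(u)$ when $\xi/u$ is tight, uniformly in $P$ and in the parameters $r,\delta$ used below.

Rescale $y$ so that $\int\log f=0$. Then $f=|\phi(e^{i\omega})|^{-2}$, where

$$\phi(z)=\sum_{j\ge0}\phi_jz^j=\theta(z)\prod_k(1-e^{-i\omega_k}z)^{d_k}.$$

Here $\theta$ is analytic and zero-free near the closed unit disc, $\theta(0)=1$, and the $\phi_j$ are real. Write $1/\phi=\sum\psi_jz^j$ and $\log\phi=\sum_{j\ge1}\ell_jz^j$. The product formula gives $|\ell_j|\le C/j$.

We work in the Gaussian Hilbert space spanned by $y$, with norm $\|\cdot\|$ and unitary shift $Uy_t=y_{t+1}$. The forward and backward innovations are

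$$e_t=\sum_j\phi_jy_{t-j},\qquad e_t^*=\sum_j\phi_jy_{t+j}.$$

The families $(e_k)_{k\le t}$ and $(e_k^*)_{k\ge t}$ are orthonormal bases of the closed spans of $(y_k)_{k\le t}$ and $(y_k)_{k\ge t}$. Also $\langle e_0,y_j\rangle=\psi_j$, with $\psi_j=0$ for $j<0$. Let $v_n$ be the prediction error variance from $n$ predecessors, so that $v=v_{P-1}$.

We use four published results.

**(F1)** (Hunt et al., 1973.) Because $|2d_k|<1$, $f$ is an $A_2$ weight. Hence the coordinate projections $\Pi_I\sum c_ty_t=\sum_{t\in I}c_ty_t$ are bounded uniformly over intervals and half-lines $I$. In particular, the series for $e_t$ and $e_t^*$ converge.

**(F2)** (Widom, 1973.) $\sum_{t=1}^s\log v_{t-1}=\log\det(\gamma_{i-j})_{i,j\le s}=\big(\sum_kd_k^2\big)\log s+O(1)$.

**(F3)** (Darboux's method; Szegő, 1975, Theorem 8.4.) Let $c_k\ne0$ be the value at $e^{i\omega_k}$ of $\phi$ with its $k$th factor removed. Then

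$$\phi_j=\sum_k\Big(\frac{c_ke^{-ij\omega_k}}{\Gamma(-d_k)}j^{-1-d_k}+O(j^{-2-d_k})\Big)+O(e^{-cj}).$$

The same holds for $\psi_j$ with $(c_k,d_k)$ replaced by $(1/c_k,-d_k)$.

**(F4)** (Billingsley, 1999, Theorem 10.2.) If $u_t\ge0$ and $\mathbb E(X_j-X_i)^4\le(\sum_{i<t\le j}u_t)^2$ for $0\le i<j\le n$, then $\Pr(\max_j|X_j-X_0|>\lambda)\le C\lambda^{-4}(\sum_tu_t)^2$.

### A.1 Three Preliminary Estimates

For $t\ge1$, let $w_t=\Pi_{\le0}e_t=\sum_{j\ge t}\phi_jy_{t-j}$. This is the part of the innovation that reaches across a seam at $0$.

**Lemma A.1.** *As $t\to\infty$, $t\|w_t\|^2\to\sum_kd_k\tan(\pi d_k)/\pi$. If also $n/t\to\infty$, then $t\langle w_t,U^nw_t\rangle\to0$.*

For ARFIMA$(0,d,0)$ with $d>0$, the first limit is Godet's (2007) calculation. The constant displayed in equation (14) of that preprint is half of ours, because it counts one triangle of a symmetric double sum.

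*Proof.* With $R_t(\omega)=\sum_{j\ge t}\phi_je^{ij\omega}$,

$$\langle w_t,U^nw_t\rangle=\frac1{2\pi}\int e^{in\omega}|R_t(\omega)|^2f(\omega)\,d\omega .$$

Fix disjoint neighbourhoods of the $\omega_k$. The error terms in (F3) contribute $o(t^{-1/2})$ to $R_t$, uniformly in $\omega$. By summation by parts, so does the $k$th main term outside the $k$th neighbourhood. These contributions are negligible because $f$ is integrable.

Inside the $k$th neighbourhood put $d=d_k$ and $\omega=\omega_k+x/t$. There $f\le C|x/t|^{-2d}$, and $f\sim|c_k|^{-2}|x/t|^{-2d}$ for fixed $x$. For $x\ne0$,

$$t^d\sum_{j\ge t}j^{-1-d}e^{ijx/t}\longrightarrow E_d(x):=\int_1^\infty u^{-1-d}e^{iux}\,du .$$

Summation by parts bounds the left side by $C/|x|$ for $1\le|x|\le\pi t$. Splitting the sum at $j=t/|x|$ bounds it by $C|x|^{\min(d,0)}$ for $|x|\le1$. Dominated convergence now gives, uniformly in $n$,

$$t\langle w_t,U^nw_t\rangle=\sum_ke^{in\omega_k}\int_{\mathbb R}e^{ixn/t}\Psi_{d_k}(x)\,dx+o(1),\qquad \Psi_d(x)=\frac{E_d(x)E_d(-x)}{2\pi\,\Gamma(-d)^2\,|x|^{2d}}.$$

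The Riemann–Lebesgue lemma proves the second claim.

For the first claim take $n=0$. If $0<d<1/2$, the Fourier transform of $|x|^{-2d}$ gives

$$\int\Psi_d=\frac{\Gamma(1-2d)\sin\pi d}{\pi\,\Gamma(-d)^2}\int_1^\infty\!\!\int_1^\infty(uu')^{-1-d}|u-u'|^{2d-1}\,du\,du' .$$

The double integral equals $2\Gamma(2d)\Gamma(1-d)/\Gamma(1+d)$. By the reflection formula, $\int\Psi_d=d\tan(\pi d)/\pi$.

On the strip $|\operatorname{Re}d|<1/2$, the two bounds above hold for $E_d$ locally uniformly, with $\operatorname{Re}d$ in place of $d$ and an extra factor $\log(2/|x|)$ when $|x|\le1$. So $\int\Psi_d$ is analytic on the strip, and the identity extends to negative $d$. □

The vector $e_{n+1}-w_{n+1}$ is a prediction error that uses $n$ predecessors. Therefore

$$0\le v_n-1\le\|w_{n+1}\|^2\le C/(n+1).\tag{3}$$

**Lemma A.2.** *(a) If $m\ge0$ and $\xi$ lies in the closed span of $(y_k)_{k>m}$, then $|\langle e_0,\xi\rangle|\le C(m+1)^{-1/2}\|\xi\|$.*

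*(b) Let $\sigma_N(m)=\langle e_0,\Pi_{\le m}e_N\rangle=\sum_{j=0}^m\psi_j\phi_{N-j}$. Then $\sum_{m=0}^{N-1}|\sigma_N(m)|\le C$ for all $N\ge1$.*

*Proof.* The numbers $\beta_k=\langle e_0,e_k^*\rangle$ are Fourier coefficients of $\phi/\bar\phi$, which has bounded variation on the circle. So $|\beta_k|\le C/(1+|k|)$. Expanding $\xi$ in $(e_k^*)_{k>m}$ proves (a).

For (b), put $\eta=\sum_{k\le m}\beta_{k-N}e_k^*$. Then $\|\eta\|\le C(N-m)^{-1/2}$, and $e_N-\eta$ lies in the closed span of $(y_k)_{k>m}$. Hence $\Pi_{\le m}e_N=\eta-\Pi_{>m}\eta$. By (a) and (F1),

$$\sigma_N(m)=\tau(m)+O\Big(\frac1{\sqrt{(m+1)(N-m)}}\Big),\qquad\tau(m)=\sum_{k\le m}\beta_k\beta_{k-N}.$$

The errors have bounded sum over $m$. With $\tau_*=\tau(\lfloor N/2\rfloor)$, we also have

$$\sum_{m=0}^{N-1}|\tau(m)-\tau_*|\le\sum_{k=1}^{N-1}\min(k,N-k)\,|\beta_k\beta_{k-N}|\le C .$$

Thus $\sum_m|\sigma_N(m)-\tau_*|\le C$.

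Finally, $\sum_m\sigma_N(m)=\sum_j(N-j)\psi_j\phi_{N-j}$ is the $N$th Taylor coefficient of $z\phi'/\phi$. It equals $N\ell_N=O(1)$. So $N|\tau_*|\le C$, which proves (b). □

Call a family $(\xi_t)$ *Bessel* if $\|\sum\lambda_t\xi_t\|^2\le C\sum\lambda_t^2$ for all real $\lambda_t$. Sums and bounded images of Bessel families are Bessel. So is any family of $P$ vectors of norm $O(P^{-1/2})$.

**Lemma A.3.** *If $(\xi_t)$ and $(\eta_t)$ are Bessel and $I$ is finite, then*

$$\operatorname{Var}\sum_{t\in I}(\xi_t^2-\eta_t^2)\le C\sum_{t\in I}\|\xi_t-\eta_t\|^2 .$$

*Proof.* By Wick's formula, the variance is at most $2\|\sum_t(\xi_t+\eta_t)\otimes(\xi_t-\eta_t)\|^2$. Expand the second factors in an orthonormal basis, and apply the Bessel bound to each coordinate. □

### A.2 The Cost of Gluing

Condition on $S=0$, so that $Z_t=y_t$ for $1\le t\le P$. Put $h=\lfloor P/2\rfloor$.

**Proposition A.4.** *For each $\epsilon>0$ and $r\in\{1,h\}$,*

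$$\max_{1\le s\le h}\Big(\Big|V_s-V_r-K\log\frac sr\Big|-\epsilon\Big|\log\frac sr\Big|\Big)=O_p(1),\qquad V_1=O_p(1).\tag{4}$$

*Moreover, there is a probability density $q$ on $\mathbb R^P$, invariant under cyclic shifts, such that*

$$\log\frac{p_0(Z)}{q(Z)}=V_h+O_p(1).\tag{5}$$

*Proof.* **Step 1: increments.** Let $\varepsilon_t$ be the unit-variance residual of $y_t$ on $y_1,\dots,y_{t-1}$. These vectors are orthonormal. Let $e_t+\Delta_t$ be the residual of $y_t$ on its $P-1$ predecessors, so that $\Delta_t$ lies in the closed span of $(y_k)_{k<t}$. By (3),

$$\|\varepsilon_t-e_t\|\le Ct^{-1/2},\qquad\|\Delta_t\|\le CP^{-1/2}.\tag{6}$$

The wrapping operator $W=I+(U^P-I)\Pi_{\le0}$ is bounded uniformly in $P$, by (F1). For $1\le t\le P$, the cyclic residual of Section 3.1 is

$$a_t=W(e_t+\Delta_t)=e_t+(U^P-I)w_t+W\Delta_t .\tag{7}$$

Define

$$A_t=\log\frac{p(Z_t\mid Z_{1:t-1})}{p(Z_t\mid Z_{t+1:P},Z_{1:t-1})}=\frac12\Big(\frac{a_t^2}{v}-\varepsilon_t^2\Big)+\frac12\log\frac v{v_{t-1}},$$

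where both conditional densities treat $Z_t$ as the last value. Let $B_t$ be $A_{P+1-t}$ evaluated at the reversed window $(Z_P,\dots,Z_1)$, which has the same law as $Z$. The chain rule applied to (2) gives

$$V_0=0,\qquad V_t-V_{t-1}=A_t-B_t .$$

**Step 2: variances.** By (7), the family $(a_t/\sqrt v)$ is Bessel. By (3), (6) and (7), $\|a_t/\sqrt v-\varepsilon_t\|^2\le C/t$. Lemma A.3 gives

$$\operatorname{Var}\sum_{t\in I}A_t\le C\sum_{t\in I}\frac1t,\qquad\operatorname{Var}\sum_{t\in I}B_t\le C\sum_{t\in I}\frac1{P+1-t}.\tag{8}$$

**Step 3: means.** Write $u_t\doteq u_t'$ if $\sum_{t=1}^P|u_t-u_t'|\le C$, and put

$$\chi_t=\tfrac12\|(U^P-I)w_t\|^2=\|w_t\|^2-\langle w_t,U^Pw_t\rangle .$$

Since $\sum_{t\le P}(Pt)^{-1/2}\le2$, any vectors with $\|\xi_t-We_t\|\le CP^{-1/2}$ satisfy

$$\tfrac12(\|\xi_t\|^2-1)\doteq\chi_t+\langle e_t,\xi_t-e_t\rangle .\tag{9}$$

For $\xi_t=a_t$, orthogonality of $e_t$ to the past and a shift by $-t$ give

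$$\langle e_t,a_t-e_t\rangle=\sigma_P(P-t)+\kappa-\langle e_0,\Pi_{>P-t}\Delta_P\rangle,\qquad\kappa:=\langle e_0,\Delta_P\rangle .$$

The first term is $\doteq0$ by Lemma A.2(b). The last is $O((P(P-t+1))^{-1/2})\doteq0$ by Lemma A.2(a). As $v=1+O(1/P)$, we obtain

$$\mathbb EA_t\doteq\kappa+\chi_t-\tfrac12\log v_{t-1}.\tag{10}$$

The last two terms are $O(1/t)$, and $\mathbb EB_t=\mathbb EA_{P+1-t}$. So $\kappa$ cancels in $A_t-B_t$. For $1\le r\le s\le h$, (F2) gives

$$\mathbb E(V_s-V_r)=\sum_{r<t\le s}\chi_t-\frac12\sum_kd_k^2\,\log\frac sr+O(1).$$

By Lemma A.1, $t\chi_t$ is bounded. For a large $R=R(\epsilon)$, it is within $\epsilon/2$ of $\sum_kd_k\tan(\pi d_k)/\pi$ whenever $R\le t\le P/R$. The reciprocals of the remaining $t\le P$ sum to at most $C_\epsilon$. Thus

$$\Big|\mathbb E(V_s-V_r)-K\log\frac sr\Big|\le\frac\epsilon2\log\frac sr+C_\epsilon .\tag{11}$$

By (8) and (10), $V_1$ has bounded mean and variance.

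**Step 4: uniformity in $s$.** Put $\bar V=V-\mathbb EV$. A centered Gaussian quadratic form has fourth moment at most 15 times its squared variance. So (8) gives $\mathbb E(\bar V_s-\bar V_r)^4\le C(\sum_{r<t\le s}1/t)^2$ for $r<s\le h$. By (F4), for $r\in\{1,h\}$,

$$\Pr\Big(\max_{s\le h:\ |\log(s/r)|\le2^j}|\bar V_s-\bar V_r|>\lambda_j\Big)\le C\,4^j\lambda_j^{-4}.$$

Take $\lambda_0=\lambda$ and $\lambda_j=\lambda+\epsilon2^{j-2}$ for $j\ge1$. The sum of these bounds tends to zero as $\lambda\to\infty$. Off the corresponding events, $|\bar V_s-\bar V_r|\le\lambda+\frac\epsilon2|\log(s/r)|$ for every $s$. Together with (11), this proves (4).

**Step 5: a law with no seam.** Extend $Z$ periodically, let $\rho=e^{-1/P}$, and put

$$g_t=\sum_{j\ge0}\phi_j\rho^jZ_{t-j}.$$

Then $g=\Phi Z$ for a circulant matrix $\Phi$ with eigenvalues $\phi(\rho\zeta)$, $\zeta^P=1$. Define the shift-invariant density

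$$q(z)=(2\pi)^{-P/2}\,|\det\Phi|\,e^{-|\Phi z|^2/2}.$$

We need three estimates. First, summing $\log\phi(\rho\zeta)$ over the roots of unity gives

$$\log|\det\Phi|=P\sum_{k\ge1}\ell_{kP}e^{-k}=O(1).\tag{12}$$

Second, let $g_t^J=\sum_{j<J}\phi_jZ_{t-j}$. Then $g_t$ is the average of the $g_t^J$ with weights $(1-\rho)\rho^{J-1}$, $J\ge1$. A stretch of lags $1\le j_1\le j<j_2$ that does not cross the seam contributes a shift of $U^{-j_1}w_{j_1}-U^{-j_2}w_{j_2}$, whose norm is at most $Cj_1^{-1/2}$. Counting stretches,

$$\|g_t^J-g_t^P\|\le\begin{cases}CJ^{-1/2},&J\le P,\\ CJP^{-3/2},&J>P.\end{cases}$$

Also $g_t^P=W(e_t-U^{t-P}w_P)$. Averaging over $J$ gives

$$\|g_t-We_t\|\le CP^{-1/2}.\tag{13}$$

Third, apart from $j=0$, the lags correlated with $e_t$ have the form $j=kP-m$ with $k\ge1$ and $0\le m\le P-t$. At such a lag $Z_{t-j}=y_{t+m}$. Therefore

$$\sum_{t=1}^P\langle e_t,g_t-e_t\rangle=\sum_{k\ge1}e^{-k}\sum_{m=0}^{P-1}(P-m)e^{m/P}\,\psi_m\phi_{kP-m}=O(1).\tag{14}$$

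For the last equality, note that the weight $(P-m)e^{m/P}$ has bounded increments and vanishes at $m=P$. Summation by parts bounds the inner sum by $C\sum_{m<P}|\sigma_{kP}(m)|$, and Lemma A.2(b) applies.

By the definitions, (3) and (12),

$$\log\frac{p_0}{q}-V_h=\Big[\sum_{t>h}A_t+\sum_{t\le h}B_t\Big]+\Big[\frac12\sum_{t=1}^P\Big(g_t^2-\frac{a_t^2}v\Big)\Big]+O(1).$$

The first bracket has mean $P\kappa+O(1)$ by (10), and bounded variance by (8). The second has mean $-P\kappa+O(1)$ by (9), (13), (14) and Step 3. Its variance is bounded by (13) and Lemma A.3. This proves (5). □

### A.3 Localization and Entropy

By cyclic symmetry, we may study the posterior around $S$ conditionally on $S=0$. Reversing the window preserves its law and exchanges $p_s$ with $p_{-s}$. So bounds for $1\le s\le h$ also cover the other half of the circle.

Since $\mathbb EM_s=1$, Markov's inequality gives $\sum u_sM_s=O_p(\sum u_s)$ for any deterministic $u_s\ge0$.

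*Proof of Theorem 4.1(a).* Choose $\epsilon<K-1$. By (2) and (4),

$$\sum_{r<s\le h}\frac{p_s}{p_0}\le O_p(1)\sum_{r<s\le h}s^{-K+\epsilon}M_s=O_p(r^{1-K+\epsilon}).\tag{15}$$

Hence, with probability tending to one as $r\to\infty$, uniformly in $P$, every $s$ with $\operatorname{dist}(s,0)>r$ has $p_s<p_0$. □

*Proof of Theorem 4.1(b).* Let $\bar p=P^{-1}\sum_sp_s$. Under $\bar p$, the event $\{\bar p<\eta q\}$ has probability at most $\eta$. The event is shift-invariant, so it has the same probability under $p_0$. Thus $q/\bar p=O_p(1)$.

Choose $\epsilon<1-K$ and write

$$\nu(s)=\frac1P\cdot\frac q{\bar p}\cdot\frac{p_0}q\cdot\frac{p_s}{p_0}.$$

By (2), (4) and (5), simultaneously for $1\le s\le h$,

$$\nu(s)\le O_p(1)\,\frac{M_s}P\Big(\frac Ps\Big)^{K+\epsilon},\qquad\nu(0)=O_p(P^{K+\epsilon-1}).\tag{16}$$

Let $N_\delta$ be the posterior mass within distance $2\delta P$ of $S$. Summing (16) gives

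$$N_\delta=O_p\big(\delta^{1-K-\epsilon}+P^{K+\epsilon-1}\big).$$

For any estimator, let $I$ be the arc of radius $\delta P$ around $\hat S(Z)$. If $S\in I$, then $\nu(I)\le N_\delta$. Since $\Pr(S\in I\mid Z)=\nu(I)$,

$$\Pr(S\in I)\le\Pr(N_\delta>\eta)+\mathbb E\big[\nu(I)\mathbf 1_{\nu(I)\le\eta}\big]\le\Pr(N_\delta>\eta)+\eta .$$

Let $P\to\infty$, then $\delta\to0$, then $\eta\to0$. □

*Proof of Theorem 4.2.* For any $K$ and $\epsilon>0$, the argument for (15) gives

$$1\le\frac1{\nu(0)}=\sum_s\frac{p_s}{p_0}=O_p\big(P^{\max(1-K,0)+\epsilon}\big).$$

When $K<1$, (16) supplies the matching lower bound. This proves convergence in probability.

Every posterior on $P$ points satisfies $\Pr(\nu(S)<e^{-u}/P)\le e^{-u}$. So $-\log\nu(S)/\log P$ is uniformly integrable, and its mean, $\operatorname{Ent}(S\mid Z)/\log P$, converges too. □

### A.4 Forecasting Gains

Let $\hat y_j$ be the projection of $y_{P+j}$ on the span of $y_1,\dots,y_P$. Then

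$$G_{\rm pad}=\sum_{j=1}^P\|\hat y_j\|^2,\qquad\|\hat y_j\|^2\le\sum_{i\ge j}\psi_i^2 .\tag{17}$$

If $S'$ is drawn from $\nu$, independently of $S$ given $Z$, then

$$G_{\rm pad}-G_{\rm roll}=\mathbb E|\mu_S-F|^2=\tfrac12\mathbb E|\mu_S-\mu_{S'}|^2 .\tag{18}$$

We also use that a nonnegative Gaussian quadratic form $\xi$ satisfies $\mathbb E\xi^n\le(2n-1)!!\,(\mathbb E\xi)^n$.

**Lemma A.5.** *Suppose $D=\max_kd_k>0$. Then $\|\hat y_j\|^2\le Cj^{2D-1}$. There are also $c_0,\alpha_0,J_0>0$ such that $\sum_{j\le J}\|\hat y_j\|^2\ge c_0J^{2D}$ for $J_0\le J\le\alpha_0P$. In particular, $G_{\rm pad}\asymp P^{2D}$.*

*Proof.* The upper bound follows from (17) and (F3).

By (F3), $m^{1-D}\psi_m$ is a nonzero trigonometric sum in $m$, plus $o(1)$. Such a sum has positive mean square, so $\sum_{m\le J}m\psi_m^2\ge cJ^{2D}$ for large $J$.

The covariance matrix of $J$ consecutive values has norm at most $CJ^{2D}$. Indeed, for a unit vector $\lambda$, use $|\sum\lambda_je^{ij\omega}|^2\le J$ within distance $1/J$ of the poles of $f$, and $f\le CJ^{2D}$ elsewhere.

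Now project on $\varepsilon_{P-J+1},\dots,\varepsilon_P$, and use (6) and $(a+b)^2\ge a^2/2-b^2$. For $J\le P/2$,

$$\sum_{j\le J}\|\hat y_j\|^2\ge\frac12\sum_{j=1}^J\sum_{i=0}^{J-1}\psi_{i+j}^2-CJ^{2D}\frac JP\ge\Big(\frac c2-C\frac JP\Big)J^{2D}.\qquad\square$$

*Proof of Theorem 4.3(a).* Condition on $S=0$, and let $Q$ be the orthogonal projection on the span of $y_2,\dots,y_P$. For $2\le j\le P$,

$$\mu_0(Z)_j=Qy_{P+j}+\langle y_{P+j},b_1\rangle\frac{b_1}v,\qquad\mu_1(Z)_j=Qy_{P+j}+\langle y_{P+j},e_{P+1}+\Delta_{P+1}\rangle\frac{a_1}v .$$

The first inner product is $O(P^{-1/2})$, because $\|b_1-e_1^*\|\le CP^{-1/2}$ and $e_1^*\perp y_{P+j}$. The second is $\psi_{j-1}+O(P^{-1/2})$. For $j=1$ the same formulas hold, with $y_{2P+1}$ as the target of $\mu_1$, and both entries have bounded variance. Hence $\mathbb E|\mu_1-\mu_0|^2\le C$.

By (1), $p_0/p_1=O_p(1)$ under $p_0$. So any sequence that is tight under $p_1$ is tight under $p_0$. Rotating and iterating, $|\mu_s-\mu_0|$ is tight under $p_0$ for each fixed $s\ge1$.

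By (15), $\operatorname{dist}(S,S')$ is tight. As $S$ and $S'$ are exchangeable given $Z$, it follows that $|\mu_S-\mu_{S'}|=O_p(1)$. By Lemma A.5, $|\mu_S-\mu_{S'}|^2/G_{\rm pad}\to0$ in probability. Its second moment is bounded, because $\mathbb E|\mu_{S'}|^4=\mathbb E|\mu_S|^4\le3G_{\rm pad}^2$. So its mean tends to zero, and (18) finishes the proof. □

*Proof of Theorem 4.3(b).* We show that a nearly optimal rolled forecast would locate the seam. Suppose $G_{\rm roll}/G_{\rm pad}\to1$ along a subsequence. By (18) and Lemma A.5, $|F-\mu_S|/P^D\to0$ in probability.

Fix $\delta\in(0,1/4)$, and let $J=\lfloor\alpha P\rfloor$ with $0<\alpha<\min(\delta,\alpha_0)$. The *energy* of a vector on an arc is the sum of its squared entries there. By Lemma A.5 and the Paley–Zygmund inequality, $\mu_S$ has energy at least $c_0J^{2D}/2$ on $(S,S+J]$ with probability at least $1/12$.

Divide $(S+\delta P,S+P]$ into $O(1/\alpha)$ consecutive blocks of length $J$, the last possibly shorter. Each has mean energy at most $C_\delta\alpha^{1-2D}J^{2D}$. Choose $n$ with $n(1-2D)>1$. By the $n$th moment bound, the probability that some block has energy above $c_0J^{2D}/16$ is at most $C_{\delta,n}\alpha^{n(1-2D)-1}$. Fix $\alpha$ so that this is below $1/24$.

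Every arc $(s,s+J]$ with $\operatorname{dist}(s,S)>\delta P$ is covered by two blocks. So with probability at least $1/24$, all such arcs have energy at most $c_0J^{2D}/8$, while $(S,S+J]$ has energy at least $c_0J^{2D}/2$. The resulting gap in Euclidean norm has order $P^D$, so it survives replacing $\mu_S$ by $F$.

Let $\hat S(Z)$ be the $s$ that maximizes the energy of $F(Z)$ on $(s,s+J]$. Along the subsequence,

$$\liminf\Pr\big(\operatorname{dist}(\hat S,S)\le\delta P\big)\ge\frac1{24}.$$

This holds for every $\delta$, contradicting Theorem 4.1(b). □

*Proof of Theorem 4.3(c).* We have $G_{\rm pad}\ge\gamma_0-v_P\to\gamma_0-1$, which is positive by Jensen's inequality. It therefore suffices to show that $G_{\rm roll}\to0$.

No $d_k$ is positive, so (F3) gives $\sum_ii\psi_i^2<\infty$. In particular $G_{\rm pad}\le C$. Let $\mu_s^J$ keep only slots $s+1,\dots,s+J$ of $\mu_s$. Each slot is kept for $J$ values of $s$, so Cauchy–Schwarz gives

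$$\Big|\sum_s\nu(s)\mu_s^J\Big|^2\le J\sum_s\nu(s)^2|\mu_s|^2 .$$

Bounding the discarded slots by Jensen's inequality and (17), we get

$$G_{\rm roll}\le2J\,\mathbb E\big[\nu(S)|\mu_S|^2\big]+2\sum_{i>J}i\psi_i^2 .$$

By Theorem 4.2, $\nu(S)\to0$ in probability. Since $\nu(S)\le1$ and $\mathbb E|\mu_S|^4\le C$, the first term tends to zero as $P\to\infty$. Now let $J\to\infty$. □
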